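\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof That Concatenated Linear Schemes for Gaussian Broadcast Channels Tolerate Small Feedback Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $K$-user additive white Gaussian noise broadcast channel (AWGN-BC) with independent noises and an average power constraint. Ahmad, Chance, and Love showed that rates strictly below those given by the asymptotic signal-to-noise ratios (SNRs) of a linear scheme for noiseless feedback remain achievable, through concatenated coding, when the feedback is corrupted by sufficiently weak Gaussian noise. We give a shorter proof, in which a single substitution replaces their perturbation argument: the transmitter runs the given code on its minimum mean-square error estimates of the forward noises. The power constraint then holds at every feedback noise level, and the loss at each receiver is bounded in terms of the noise on its own feedback link. The proof also gives a formula for a tolerable feedback noise level.
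\end{abstract}

\section{Introduction}
Noiseless feedback allows very simple coding over Gaussian channels. The linear scheme of Schalkwijk and Kailath \cite{SK} attains the single-user capacity, and Ozarow and Leung \cite{OL} used a scheme of the same kind to exceed the no-feedback capacity region of the additive white Gaussian noise broadcast channel (AWGN-BC). Later results on linear coding for this channel include \cite{LQG,BSW}.

These schemes are fragile. When the whole message is carried by one real number and the processing is linear, any Gaussian noise in the feedback link reduces the achievable rate to zero \cite{KLW,CL}. The remedy is to stop the linear scheme after a fixed number of steps and to protect it with an outer code. Lapidoth and Wigger \cite{LW} did this for the two-user multiple-access channel, and showed that their region converges to its noiseless-feedback version as the feedback noise vanishes \cite[Proposition IV.5]{LW}. Chance and Love \cite{CL} studied the single-user channel.

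For the AWGN-BC, the corresponding result is the main theorem of Ahmad, Chance, and Love \cite[Theorem 1]{ACL}, whose proof is the simplest earlier one known to us. It has to deal with two effects of feedback noise: the transmitter spends more power, and the receivers see a lower signal-to-noise ratio (SNR). To free some power, that proof locates a nonzero entry in each message vector and shrinks it by an amount chosen by continuity. A second family of small constants keeps the extra power within what was freed. A third, again chosen by continuity, controls the SNRs.

In this paper, we show that these three choices can be dispensed with. We feed the given encoder with the minimum mean-square error (MMSE) estimates of the forward noises. An estimate has no more variance than the noise it estimates, so no extra power is needed. The estimation error is independent of everything the transmitter sends, so it disturbs only its own receiver, as plain additive noise.

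Splitting the noise in this way is not new. The closest use we know is by Ravi, Pillai, Prabhakaran, and Wigger \cite[Sections IV-B and V-A]{RPPW}, who determine when noisy feedback enlarges the two-user capacity region. They transmit MMSE estimates in a scheme of blocklength two, and they use the independence of the estimation error in their converse. The MMSE coefficient also appears in the optimized feedback matrices of \cite[Lemma 5]{CL} and \cite[Section IV-B]{ACL}. What we add is the observation that this substitution, applied to an arbitrary linear code, proves the theorem of \cite{ACL} directly.

For mutually independent Gaussian noises, our results are the following:
\begin{itemize}
\item We convert any linear code that meets the power constraint with noiseless feedback into one that meets it with noisy feedback, and we bound the loss in SNR explicitly.
\item We deduce \cite[Theorem 1]{ACL} in full, with a formula for the tolerated feedback noise variances. The only coding theorem used is Shannon's, for the single-user channel without feedback.
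\item We bound these tolerances from below using only the forward channel parameters and the inner code blocklength.
\end{itemize}

Section \ref{sect:linear} contains the model and the conversion. Section \ref{sect:concat} adds the outer code and proves the theorem. Section \ref{sect:level}, which the theorem does not need, estimates the tolerances, and Section \ref{sect:conclusion} concludes.

\section{Framework for Linear Coding with Noisy Feedback}
\label{sect:linear}
This section recalls the model of \cite{ACL} and ends with the lemma on which the proof rests. Logarithms are to base 2.

\subsection{Channel Setup}
At time $\ell$, the transmitter sends $x[\ell]\in\mathbb R$, and receiver $k\in\mathbb K=\{1,\dots,K\}$ observes
\begin{equation*}
y_k[\ell]=x[\ell]+z_k[\ell].
\end{equation*}
Before the next channel use, the transmitter learns $y_k[\ell]+n_k[\ell]$, and hence $z_k[\ell]+n_k[\ell]$, for every $k$. The noise samples $z_k[\ell]\sim\mathcal N(0,\sigma_{z_k}^2)$ and $n_k[\ell]\sim\mathcal N(0,\sigma_{n_k}^2)$ are independent of each other and of the messages, and $\sigma_{z_k}^2>0$. The feedback is \emph{noiseless} if $\sigma_{n_k}^2=0$ for all $k$.

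In a code of length $N$ with nonnegative rates $(R_1,\dots,R_K)$, the messages $W_1,\dots,W_K$ are independent and $W_k$ is uniform over $\lceil 2^{NR_k}\rceil$ values. For a given $P>0$, the code must satisfy
\begin{equation}
\label{eq:power}
E\left[\sum_{\ell=1}^{N}x^2[\ell]\right]\le NP.
\end{equation}
The rate tuple is \emph{achievable} if, along a sequence of such codes with $N\to\infty$, the probability that some receiver $k$ fails to recover $W_k$ tends to zero.

\subsection{Linear Feedback Codes}
A \emph{linear code} of blocklength $L$ consists of vectors $\mathbf g_k,\mathbf q_k\in\mathbb R^L$ with $\mathbf q_k\ne\mathbf 0$, and strictly lower triangular matrices $\mathbf F_k\in\mathbb R^{L\times L}$, for $k\in\mathbb K$. Its inputs are independent zero-mean message points $\theta_1,\dots,\theta_K$. We absorb their scale into the $\mathbf g_k$, so that $E[\theta_k^2]=1$. With the $L$ samples of each signal collected in a column vector, the transmitted signal and the receivers' estimates are
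\begin{equation}
\label{eq:code}
\mathbf x=\sum_{j=1}^K\left[\mathbf g_j\theta_j+\mathbf F_j(\mathbf z_j+\mathbf n_j)\right],
\qquad
\hat\theta_k=\mathbf q_k^T(\mathbf x+\mathbf z_k).
\end{equation}
The power constraint for such a code reads
\begin{equation}
\label{eq:energy}
E\|\mathbf x\|^2=\sum_{j=1}^K\left[\|\mathbf g_j\|^2+(\sigma_{z_j}^2+\sigma_{n_j}^2)\|\mathbf F_j\|_F^2\right]\le LP.
\end{equation}
Separating the useful term of the estimate, we write
\begin{equation}
\label{eq:super}
\hat\theta_k=(\mathbf q_k^T\mathbf g_k)\,\theta_k+w_k,
\qquad
SNR_k=\frac{(\mathbf q_k^T\mathbf g_k)^2}{D_k},
\end{equation}
where $w_k$ does not involve $\theta_k$ and has variance\footnote{The coefficients $\mathbf q_k^T\mathbf g_j$ are printed without their squares in \cite[Eq. (6)]{ACL}. We correct this misprint.}
\begin{equation}
\label{eq:noise}
D_k=\sum_{j\ne k}\left[(\mathbf q_k^T\mathbf g_j)^2+\sigma_{z_j}^2\|\mathbf q_k^T\mathbf F_j\|^2\right]
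+\sigma_{z_k}^2\|\mathbf q_k^T(\mathbf I+\mathbf F_k)\|^2
+\sum_{j=1}^K\sigma_{n_j}^2\|\mathbf q_k^T\mathbf F_j\|^2 .
\end{equation}
Since $\mathbf I+\mathbf F_k$ is invertible, $D_k>0$. We write $D_k^0$ and $SNR_k^0$ for the values under noiseless feedback.

A \emph{linear scheme for noiseless feedback} is a sequence of linear codes, indexed by $L$, that satisfy \eqref{eq:energy} when the feedback is noiseless. Its SNRs are denoted by $SNR_k^0(L)$.

\subsection{Adapting a Linear Code to Noisy Feedback}
The following lemma makes no assumption that the feedback noise is small.

\begin{lemma}
\label{lemma:mmse}
Let a linear code satisfy \eqref{eq:energy} with noiseless feedback. Given any $\sigma_{n_1}^2,\dots,\sigma_{n_K}^2\ge0$, replace each $\mathbf F_j$ by $a_j\mathbf F_j$, where
\begin{equation*}
a_j=\frac{\sigma_{z_j}^2}{\sigma_{z_j}^2+\sigma_{n_j}^2}\le 1 .
\end{equation*}
With these feedback noise variances, the new code satisfies the power constraint, and its SNR at receiver $k$ is at least
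\begin{equation}
\label{eq:bound}
\frac{(\mathbf q_k^T\mathbf g_k)^2}{D_k^0+\sigma_{n_k}^2\|\mathbf q_k\|^2},
\end{equation}
where $D_k^0$ refers to the original code.
\end{lemma}
\begin{IEEEproof}
Write $\mathbf z_j=\hat{\mathbf z}_j+\mathbf r_j$, where
\begin{equation*}
\hat{\mathbf z}_j=a_j(\mathbf z_j+\mathbf n_j),
\qquad
\mathbf r_j=(1-a_j)\mathbf z_j-a_j\mathbf n_j .
\end{equation*}
Because $(1-a_j)\sigma_{z_j}^2=a_j\sigma_{n_j}^2$, these jointly Gaussian white vectors are uncorrelated, hence independent, and their entries have variances $a_j\sigma_{z_j}^2$ and $a_j\sigma_{n_j}^2$, respectively. For the new code, \eqref{eq:code} becomes
\begin{equation*}
\mathbf x=\sum_{j=1}^K\left[\mathbf g_j\theta_j+\mathbf F_j\hat{\mathbf z}_j\right],
\qquad
\hat\theta_k=\mathbf q_k^T(\mathbf x+\hat{\mathbf z}_k)+\mathbf q_k^T\mathbf r_k .
\end{equation*}
Without the term $\mathbf q_k^T\mathbf r_k$, this is the original code with noiseless feedback, over a channel with forward noise variances $a_j\sigma_{z_j}^2\le\sigma_{z_j}^2$. By \eqref{eq:energy} and \eqref{eq:noise}, its energy is at most $LP$ and its noise variance at receiver $k$ is at most $D_k^0$. The term $\mathbf q_k^T\mathbf r_k$ is independent of the rest and adds at most $\sigma_{n_k}^2\|\mathbf q_k\|^2$ to that variance.
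\end{IEEEproof}

\section{Concatenated Coding and the Main Theorem}
\label{sect:concat}
The concatenated scheme of \cite{ACL} uses a fixed linear code of blocklength $L$ as its \emph{inner code}. For each $k$, an \emph{outer code} without feedback maps $W_k$ to a codeword $(\theta_k[1],\dots,\theta_k[M])$. The inner code is run $M$ times, the $m$-th time on $\theta_1[m],\dots,\theta_K[m]$, and receiver $k$ decodes from $\hat\theta_k[1],\dots,\hat\theta_k[M]$. The total length is $N=ML$.

The rates achieved in this way are stated in \cite[Eq. (8)]{ACL}. That step is routine and is common to both proofs, but we include it for completeness. It uses Shannon's random coding theorem \cite[Section 9.1]{CT} in the following form. On the memoryless channel $\hat\theta=\alpha\theta+w$ with independent noise $w\sim\mathcal N(0,D)$, $D>0$, draw $\lceil2^{Mr}\rceil$ codewords of length $M$ with i.i.d.\ $\mathcal N(0,\rho)$ entries. If $0\le r<\frac12\log(1+\alpha^2\rho/D)$, then the mean error probability of minimum-distance decoding tends to zero as $M\to\infty$.

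\begin{lemma}
\label{lemma:outer}
If the inner code satisfies \eqref{eq:energy}, the concatenated scheme achieves every rate tuple with
\begin{equation}
\label{eq:outer}
0\le R_k<\frac1{2L}\log(1+SNR_k),\qquad k\in\mathbb K .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $\rho\in(0,1)$ such that \eqref{eq:outer} holds with $\rho\,SNR_k$ in place of $SNR_k$, and draw all entries of the $K$ outer codebooks independently from $\mathcal N(0,\rho)$. The noises $w_k[1],\dots,w_k[M]$ in \eqref{eq:super} are then i.i.d.\ zero-mean Gaussian with variance at most $D_k$, and they are independent of $W_k$ and the $k$-th codebook. By Shannon's theorem and the union bound, the mean probability $\delta_M$ that some receiver errs tends to zero.

By \eqref{eq:outer} the $\mathbf g_k$ are nonzero, so the mean total energy is $cMLP$ for some $c<1$ that does not depend on $M$. By Markov's inequality, the codebooks satisfy \eqref{eq:power} with probability at least $1-c$. Hence some choice of codebooks satisfies \eqref{eq:power} and has error probability at most $\delta_M/(1-c)$.
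\end{IEEEproof}

\begin{theorem}[Ahmad, Chance, and Love]
\label{thm:main}
Take a linear scheme for noiseless feedback and a rate tuple with
\begin{equation}
\label{eq:rates}
0\le R_k<\liminf_{L\to\infty}\frac1{2L}\log\left(1+SNR_k^0(L)\right),\qquad k\in\mathbb K .
\end{equation}
There are $\epsilon_1,\dots,\epsilon_K>0$ such that the concatenated scheme achieves this tuple, over the same forward channel and with the same power $P$, whenever $\sigma_{n_k}^2\le\epsilon_k$ for all $k\in\mathbb K$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:rates}, there is an $L$ with
\begin{equation}
\label{eq:L}
2LR_k+1<\log\left(1+SNR_k^0(L)\right),\qquad k\in\mathbb K .
\end{equation}
For the code of this blocklength, set
\begin{equation}
\label{eq:eps}
\epsilon_k=\frac{D_k^0}{\|\mathbf q_k\|^2}>0 .
\end{equation}
If $\sigma_{n_k}^2\le\epsilon_k$ for all $k$, Lemma \ref{lemma:mmse} gives an inner code that meets the power constraint and has $SNR_k\ge\frac12SNR_k^0(L)$. Therefore
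\begin{equation*}
\log(1+SNR_k)\ge\log\left(1+SNR_k^0(L)\right)-1>2LR_k,
\end{equation*}
and Lemma \ref{lemma:outer} applies.
\end{IEEEproof}

\begin{remark}
The inner code need not be matched to the exact feedback noise variances. For fixed matrices, the energy in \eqref{eq:energy} and the variance \eqref{eq:noise} are nondecreasing in each $\sigma_{n_j}^2$. The inner code built for $(\epsilon_1,\dots,\epsilon_K)$ therefore serves for all smaller variances.
\end{remark}

\begin{remark}
The bound \eqref{eq:bound} does not involve $\sigma_{n_j}^2$ for $j\ne k$. With the code of Lemma \ref{lemma:mmse}, a receiver with $\sigma_{n_k}^2\le\epsilon_k$ keeps at least half of its SNR, however noisy the other feedback links are.
\end{remark}

\section{Feedback Noise Level Versus Inner Code Blocklength}
\label{sect:level}
The tolerances \eqref{eq:eps} depend on the matrices of the inner code. In this section, we replace them by values that depend on the code only through its blocklength.

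\begin{corollary}
If $L$ satisfies \eqref{eq:L}, the conclusion of Theorem \ref{thm:main} holds whenever
\begin{equation*}
\sigma_{n_k}^2\le\frac{\sigma_{z_k}^2}{e}\left(1+\frac{P}{\sigma_{z_k}^2}\right)^{-(L-1)},\qquad k\in\mathbb K .
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Fix $k$, put $b=1+P/\sigma_{z_k}^2$, and let $s_1\ge\dots\ge s_L$ be the singular values of $\mathbf I+\mathbf F_k$. By \eqref{eq:noise} and \eqref{eq:eps}, $\epsilon_k\ge\sigma_{z_k}^2s_L^2$, so it suffices to show that $s_L^{-2}\le e\,b^{L-1}$. Since $\mathbf F_k$ is strictly lower triangular and \eqref{eq:energy} holds with noiseless feedback,
\begin{equation*}
\prod_{i=1}^Ls_i=1,\qquad\sum_{i=1}^Ls_i^2=L+\|\mathbf F_k\|_F^2\le Lb .
\end{equation*}
The first identity settles the case $L=1$. For $L\ge2$, the inequality of arithmetic and geometric means gives
\begin{equation*}
s_L^{-2}=\prod_{i=1}^{L-1}s_i^2\le\left(\frac{Lb}{L-1}\right)^{L-1}\le e\,b^{L-1}.
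\end{equation*}
\end{IEEEproof}

\begin{remark}
In the other direction, the Cauchy--Schwarz inequality gives $\epsilon_k\,SNR_k^0(L)\le\|\mathbf g_k\|^2\le LP$. Under \eqref{eq:L}, the tolerance \eqref{eq:eps} is thus exponentially small in $L$ for fixed $R_k>0$. It is a sufficient condition, and we do not claim that it is the largest noise level at which the given rates are achievable.
\end{remark}

\section{Conclusion}
\label{sect:conclusion}
Over the AWGN-BC with independent Gaussian noises, a linear code driven by the MMSE estimates of the forward noises behaves as it would with noiseless feedback over a channel that is no noisier, apart from one independent noise term at each receiver. Keeping that term no larger than the existing noise costs at most half a bit per user and inner block, which is negligible for a long inner code. This proves the theorem of Ahmad, Chance, and Love with explicit feedback noise tolerances.

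\end{document}
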